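\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}_N(\Theta)}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Sharp Sample Complexity of Sigmoid Self-Attention\\ and Its Gap to Softmax:\\ A Mixture-of-Experts Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A row of a self-attention layer is a mixture of experts with quadratic scores. Yan et al.\ used this fact to study how much data is needed to learn the experts under sigmoid gating, and reported sample sizes ranging from $\widetilde O(\epsilon^{-2})$ to exponential. We determine the minimax sample complexity. If the input-dependent scores are $\Delta$-separated and form clusters of size at most $m$, then $\Theta(\epsilon^{-2}\Delta^{-(4m-2)})$ samples are necessary and sufficient to recover their experts to accuracy $\epsilon$, even when the number of experts is unknown. This holds for polynomial experts, for GELU experts under a rank condition, and for ReLU experts up to a logarithm. We also show that the gap to softmax gating is not exponential. A generic softmax mixture of polynomial experts can be learned from $O(\epsilon^{-2})$ samples. On a class where both gates are identifiable, softmax is polynomially worse and needs $\Omega(\epsilon^{-2}\Delta^{-(8m-8)})$ samples. For multi-head attention with its usual weight sharing, both gates have sample complexity $\Theta(\epsilon^{-2}\Delta^{-(4m-2)})$.
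\end{abstract}

\section{Introduction}

The self-attention layer of a Transformer \cite{vaswani} returns a weighted sum of value vectors, with weights produced by a softmax. Ramapuram et al.\ \cite{ramapuram} showed that an entrywise sigmoid is a practical substitute. It is natural to ask whether this choice changes the amount of data needed to recover the parameters of the layer.

Yan et al.\ \cite{yan} studied this question by treating attention as a mixture of experts (MoE) and fitting more experts than the truth contains. Their main result \cite[Theorem~3]{yan} concerns input-dependent gates, which they call the dense regime. Under a linear independence hypothesis, it states that least squares approaches a set of over-specified surrogate models at rate $\sqrt{\log(n)/n}$. For constant gates, the sparse regime, they report $\widetilde O(\epsilon^{-4})$ samples for ReLU and GELU experts and exponentially many for polynomial experts. Exponential sample sizes have also been reported for softmax attention with one head \cite{akbarian} and with several \cite{gated}.

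These results leave three gaps. The dense-regime guarantee is not about the true experts. Its constant depends on the model in an unspecified way, although the problem must become hard as gates approach each other. Finally, the two gates are compared under different losses, and these losses can distinguish parameters that generate the same data.

\medskip\noindent\textbf{Contributions.} We measure the error on the true experts, using one loss for both gates. Table~\ref{tab} summarizes the results.

\emph{1. Sharp sample complexity of sigmoid gating.} Theorem~\ref{thm:main} bounds the error of every input-dependent score and its expert by $n^{-1/2}$ times an explicit function of the distances between the true scores. It covers both regimes and needs no linear independence hypothesis. Theorem~\ref{thm:minimax} shows that the resulting sample size is optimal in the accuracy, the separation and the confidence level simultaneously. Theorem~\ref{thm:merge} obtains the rate $n^{-1/2}$ from the estimator of \cite{yan} itself, after a merging step.

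\emph{2. Comparison with softmax gating.} Theorem~\ref{thm:softmax} shows that, for a fixed generic truth, softmax gating also needs only $O(\epsilon^{-2})$ samples. It also proves that sigmoid gating has a real advantage, polynomial in $1/\Delta$, when scores nearly collide.

\emph{3. Multi-head attention.} Theorem~\ref{thm:heads} settles the multi-head case, which was left open in \cite{yan}. Here the two gates have sample complexity of the same order.

\begin{table}[t]
\centering\small
\caption{Samples needed for accuracy $\epsilon$ at a fixed confidence level. Earlier entries use Voronoi losses on over-specified classes; ours use the error on the true experts. Our upper bounds for ReLU experts have an extra logarithm.}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Reported earlier & This paper\\
\midrule
Sigmoid MoE, dense & $\widetilde O(\epsilon^{-2})$, surrogate target \cite{yan} & $\Theta(\epsilon^{-2}\Delta^{-(4m-2)})$\\
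Sigmoid MoE, sparse & $\widetilde O(\epsilon^{-4})$ or exponential \cite{yan} & $O(\epsilon^{-2})$, constant gates summed\\
Softmax MoE, polynomial & exponential \cite{akbarian} & $O(\epsilon^{-2})$ for a generic truth\\
Softmax MoE, class $\G_0$ & none & $\Omega(\epsilon^{-2}\Delta^{-(8m-8)})$, $\epsilon^{-2}\Delta^{-O(1)}$\\
Multi-head, sigmoid & open \cite{yan} & $\Theta(\epsilon^{-2}\Delta^{-(4m-2)})$\\
Multi-head, softmax & exponential, untied model \cite{gated} & $\Theta(\epsilon^{-2}\Delta^{-(4m-2)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background: Self-Attention and MoEs}

\textbf{Self-attention.} Stack $T\ge2$ tokens $\mathbf x_1,\dots,\mathbf x_T$ into one vector $x\in\R^d$. One output coordinate of an $H$-head layer at the first position is
\begin{equation}\label{eq:attn}
f(x)=\sum_{h=1}^H\sum_{t=1}^T g_{ht}(x)\,v_h^\top \mathbf x_t .
\end{equation}
The weights $g_{ht}$ are obtained from the scores $\mathbf x_1^\top W_h\mathbf x_t$ either by applying $\sigma(z)=1/(1+e^{-z})$ or by a softmax over $t$. The matrix $W_h$ combines the query and key projections, and $v_h$ combines the value and output projections.

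\medskip\noindent\textbf{Mixture of experts.} A \emph{score} is a polynomial $s(x)=x^\top Ax+b^\top x+c$ with $A$ symmetric. An \emph{atom} is a pair $(s,\eta)$, where $\eta$ is the parameter of an expert $\E(\cdot,\eta)$. A finite list $G$ of atoms, with experts $\E_i=\E(\cdot,\eta_i)$, defines the MoE \cite{jacobs}
\[
f_G=\sum_i\sigma(s_i)\,\E_i\quad\text{(sigmoid gate)},\qquad
f_G=\frac{\sum_i e^{s_i}\E_i}{\sum_i e^{s_i}}\quad\text{(softmax gate)}.
\]
Each head in \eqref{eq:attn} is such an MoE with linear experts \cite{akbarian,yan}. The MoE is the larger model, because its atoms do not share parameters. We use the sigmoid gate unless stated otherwise.

\section{Problem Setup}\label{sec:setup}

We observe $n$ independent copies of $(X,Y)$, where
\[
Y=f_{G_*}(X)+\varepsilon,\qquad X\sim\mu,\qquad \varepsilon\sim\mathcal N(0,\nu)\text{ independent of }X.
\]
The law $\mu$ is supported in a closed ball $\mathcal X$ centered at the origin, and it dominates a positive multiple of Lebesgue measure on some open ball $\B\subset\mathcal X$. The truth $G_*$ lies in the set $\M$ of lists of at most $N$ atoms from a compact set $\Theta$. Its length is unknown. We consider the three kinds of experts in \cite{yan}:
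\begin{itemize}
\item \emph{polynomial}: $\E(x,\eta)$ is a polynomial in $(x,\eta)$, for example $(\alpha^\top x+\beta)^p$;
\item \emph{ReLU}: $\E=\lambda\max\{\alpha^\top x+\beta,0\}$;
\item \emph{GELU}: $\E=\lambda(\alpha^\top x+\beta)\,\Phi(\alpha^\top x+\beta)$, where $\Phi$ is the standard normal distribution function.
\end{itemize}

\noindent\textbf{Notation.} For a polynomial, vector or matrix, $\|\cdot\|$ is the largest absolute coefficient. For a function, $\|\cdot\|_\B$ is the Lebesgue $L^2(\B)$ norm and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. The failure probability is $\gamma\in(0,1/8]$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $d,N,\Theta,\mu,\nu$, the expert family and the number $\rho$ below. Unless stated otherwise, they do not depend on $G_*,n,\gamma,\epsilon$ or $\Delta$.

\medskip\noindent\textbf{Least squares estimation.} Let $\widehat G_n$ minimize $\sum_i(Y_i-f_G(X_i))^2$ over $\M$.

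\begin{proposition}\label{prop:reg}
There is a constant $C_0$ such that, for either gate, $\|f_{\widehat G_n}-f_{G_*}\|_\B\le\delta_n$ with probability at least $1-\gamma$, where
\[
\delta_n=C_0\sqrt{\log(1/\gamma)/n}\quad\text{(polynomial, GELU)},\qquad
\delta_n=C_0\sqrt{\log(n/\gamma)/n}\quad\text{(ReLU)}.
\]
The same holds for least squares over any compact subclass containing $G_*$. The first bound also holds in model \eqref{eq:attn} with at most $N$ heads and bounded weights.
\end{proposition}

The proof is in Appendix~\ref{app:reg}. We define the \emph{pruned estimator} $\widetilde G_n$ to be any list with the fewest non-constant scores in
\[
\{G\in\M:\ \|f_G-f_{\widehat G_n}\|_\B\le\delta_n\}.
\]
For the softmax gate we minimize the number of atoms instead, and in model \eqref{eq:attn} the number of heads. On the event of Proposition~\ref{prop:reg}, the truth belongs to this set. Hence the minimized count is at most that of $G_*$, and $\|f_{\widetilde G_n}-f_{G_*}\|_\B\le2\delta_n$.

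\medskip\noindent\textbf{What can be estimated.} Let $s_1^*,\dots,s_K^*$ be the non-constant scores of $G_*$, and write
\[
f_{G_*}=h_*+\sum_{j=1}^K\sigma(s_j^*)\,\E_j^*,
\]
where the \emph{background} $h_*$ collects the atoms with constant score. The identity
\begin{equation}\label{eq:flip}
\sigma(s)\,\E=\sigma(-s)\,(-\E)+2\sigma(0)\,\E
\end{equation}
shows that we can replace $(s,\E)$ by $(-s,-\E)$ and add $\E$ to the background without changing the data. We call this a \emph{flip}, and state our results up to flips.

\begin{definition}[Regularity]
Let $\Z$ be the set of constant scores for polynomial and ReLU experts, and the set of scores with $\operatorname{rank}A\le2$ for GELU experts. For $\rho\in(0,1]$, we call $G_*$ \emph{$\rho$-regular} if $s_1^*,\dots,s_K^*$ are distinct up to sign, and $\dist(s_j^*,\Z)\ge\rho$ and $\|\E_j^*\|_\B\ge\rho$ for all $j\le K$.
\end{definition}

\noindent\textbf{Examples.} With polynomial or ReLU experts, $G_*$ is $\rho$-regular for some $\rho$ whenever the $s_j^*$ are distinct up to sign and no $\E_j^*$ vanishes identically on $\B$. The additional GELU condition holds for almost every $A$ when $d\ge3$. It holds for the attention score $\mathbf x_1^\top W\mathbf x_2$ when $\operatorname{rank}W\ge2$.

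\medskip\noindent\textbf{Sample complexity.} For a class $\G$, let $n^\star(\G)$ be the least $n$ for which some estimator has the following property. Under every $G_*\in\G$, with probability at least $1-\gamma$, it returns $K$ functions that are within $\epsilon$ of $\E_1^*,\dots,\E_K^*$ in $\|\cdot\|_\infty$, up to order and signs.

\section{Sample Complexity of Sigmoid Self-Attention}\label{sec:sigmoid}

We measure distances between scores by the pseudometric $D(s,s')=\min\{1,\|s-s'\|,\|s+s'\|\}$. Put
\[
\Delta_j=\min_{l\ne j}D(s_j^*,s_l^*),\qquad
\Pi_j=\prod_{l\ne j}D(s_j^*,s_l^*),\qquad
\kappa=\max_{j\le K}\frac1{\Delta_j\Pi_j^2},
\]
where empty minima, products and maxima equal one.

\begin{theorem}\label{thm:main}
For polynomial, ReLU or GELU experts, there are constants $c,C>0$ with the following property. Let $G_*$ be $\rho$-regular, let $G\in\M$ have at most $K$ non-constant scores, and suppose that $\|f_G-f_{G_*}\|_\B\le\delta\le c/\kappa$. Then $G$ has exactly $K$ non-constant scores and, after relabelling and flips,
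\begin{equation}\label{eq:main}
\|s_j-s_j^*\|\le\frac{C\delta}{\Pi_j^2},\qquad
\|\E_j-\E_j^*\|_\infty\le\frac{C\delta}{\Delta_j\Pi_j^2}\qquad(j\le K).
\end{equation}
In particular, if $2\delta_n\le c/\kappa$, then $\widetilde G_n$ satisfies \eqref{eq:main} with $\delta=2\delta_n$ with probability at least $1-\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We make two comments.

\emph{(i) Adaptivity.} The estimator does not use $K$, $\rho$ or the separations. An expert whose score is far from the others has error $O(\delta_n)$, even if other scores are close to each other.

\emph{(ii) Method.} We show that the regression error controls all the function-valued moments $\sum_i\pm s_i^k\E_i$ of each cluster of true and fitted atoms. The reason is that $\sigma^{(k)}$ has complex poles of order $k+1$, so moments of different orders cannot cancel. Prony's method, applied over the ring of polynomials, then recovers the atoms from these moments.

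\subsection{Sparse Regime of Gating Parameters}

In this regime some true scores are constant. Theorem~\ref{thm:main} already allows such atoms. Subtracting the $K$ matched terms from $f_{\widetilde G_n}-f_{G_*}$ also bounds the error of the background.

\begin{corollary}\label{cor:sparse}
On the event in Theorem~\ref{thm:main} and after the same flips, the background $\widetilde h_n$ of $\widetilde G_n$ satisfies $\|\widetilde h_n-h_*\|_\B\lesssim\kappa\delta_n$.
\end{corollary}

Thus $O(\epsilon^{-2})$ samples, up to a logarithm for ReLU, recover the background and all other scores and experts. An individual expert with constant score $c$ is not identifiable, since the data depend on it only through $\sigma(c)\E$.

This is consistent with the lower bound in \cite[Theorem~2]{yan}. That bound splits one linear expert into two with intercepts $\beta\pm t$. Splitting changes the Voronoi loss but not the law of the data, so the bound reflects non-identifiability. Once equivalent parameters are identified, even the unpruned estimator has a polynomial rate.

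\begin{proposition}\label{prop:loj}
Let $\Theta$ be a box and let the experts be polynomial or GELU. For either gate and every $G_*$, there is $a>0$ such that the parameters of $\widehat G_n$ are within $O_P(n^{-a})$ of those of some $G\in\M$ with $f_G=f_{G_*}$.
\end{proposition}

The proof is in Appendix~\ref{app:reg}.

\subsection{Dense Regime of Gating Parameters}

For $2\le m\le N$, let $\G(\Delta,m)$ consist of the $\rho$-regular $G_*$ such that, for every $j$, we have $\Delta_j\ge\Delta$ and at most $m-1$ indices $l\neq j$ satisfy $D(s_j^*,s_l^*)<\rho$.

\begin{theorem}\label{thm:minimax}
Let the experts be $(\alpha^\top x+\beta)^p$ or GELU. Suppose that $\Theta$ has an interior point $(s^\circ,\eta^\circ)$ with $\dist(s^\circ,\Z)>\rho$ and $\|\E(\cdot,\eta^\circ)\|_\B>\rho$. Then, for all sufficiently small $\epsilon$ and $\Delta$,
\[
n^\star(\G(\Delta,m))\asymp\frac{\log(1/\gamma)}{\epsilon^2\,\Delta^{4m-2}},
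\]
and $\widetilde G_n$ attains this order. For ReLU experts the same lower bound holds, and the upper bound holds with $\log(1/(\gamma\epsilon\Delta))$ in the numerator.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. It also covers the partially quadratic scores of \cite{yan}, for which $b=0$.

We now return to the unpruned estimator. The hypothesis of \cite[Theorem~3]{yan} asks that the first parameter derivatives of $\sigma(s)\E$ at distinct atoms be linearly independent. It fails for all three expert families of Theorem~\ref{thm:minimax}, because the atoms $(s,\E)$ and $(s,2\E)$ have proportional derivatives in $c$. The failure affects the conclusion as well. The two atoms $(s\pm tx_1,\E/2)$ reproduce $\sigma(s)\E$ up to $O(t^2)$, although both scores are wrong by $t$. A linear bound therefore requires combining nearby atoms.

\medskip\noindent\textbf{Merging.} Fix $0<r\le\min\{\rho,\Delta_1,\dots,\Delta_K\}/(8N)$. Join two atoms of $G$ when their scores have $D$-distance at most $r$, and call the connected components \emph{groups}. Discard every group containing a score at distance less than $\rho/2$ from $\Z$. In each remaining group $\mathcal A$, fix a member $i_0$ and flip the others so that $\|s_i-s_{i_0}\|=D(s_i,s_{i_0})$. Then set
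\[
\E_{\mathcal A}=\sum_{i\in\mathcal A}\E_i,\qquad
s_{\mathcal A}\in\operatorname*{arg\,min}_{\deg s\le2}\Big\|\sum_{i\in\mathcal A}(s_i-s)\E_i\Big\|_\B .
\]
The second step is a linear least squares problem.

\begin{theorem}\label{thm:merge}
Let the experts be polynomial or GELU, and let $G_*$ be $\rho$-regular. There are $c,C>0$, depending also on $r$, such that the following holds for every $G\in\M$ with $\|f_G-f_{G_*}\|_\B\le\delta\le c$. There are distinct groups $\mathcal A_1,\dots,\mathcal A_K$ for which, up to flips,
\[
\|s_{\mathcal A_j}-s_j^*\|+\|\E_{\mathcal A_j}-\E_j^*\|_\infty\le C\delta,
\]
and every other remaining group has $\|\E_{\mathcal A}\|_\infty\le C\delta$. In particular, merging $\widehat G_n$ recovers all $s_j^*$ and $\E_j^*$ at rate $O_P(n^{-1/2})$.
\end{theorem}

The proof is in Appendix~\ref{app:merge}. Compared with \cite[Theorem~3]{yan}, the target is the truth, the logarithm is gone, and the hypothesis holds for generic models.

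\section{Comparison with Softmax Self-Attention}\label{sec:softmax}

\subsection{Mixtures of Experts}

A softmax MoE can be non-identifiable, because its numerator and denominator may share a factor \cite{zhang}. A worst-case comparison is therefore informative only on a class where both gates are identifiable. Let $\G_0(\Delta,m)$, for $m\ge2$, consist of the models with one known atom, having score $2x_1^2$ and expert $1$, and $m$ further atoms
\[
s_i=x_1^2+u_i+c_i,\qquad \E_i=1+p_i .
\]
Here $u_i$ is a quadratic without constant term, $p_i$ is affine, and
\[
\|u_i\|\le\tfrac18,\qquad \|u_i-u_l\|\ge\Delta\ \ (i\ne l),\qquad |c_i|\le2m,\qquad\|p_i\|\le\tfrac12 .
\]

\begin{theorem}\label{thm:softmax}
(a) Let $G_*$ be a softmax MoE with $K$ atoms and pairwise distinct polynomial experts. Suppose that the non-constant parts of $s_2^*-s_1^*,\dots,s_K^*-s_1^*$ are linearly independent over $\mathbb Q$. There are $c,C>0$, depending on $G_*$, such that if $\delta_n\le c$, then with probability at least $1-\gamma$ the estimator $\widetilde G_n$ has $K$ atoms and, after relabelling,
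\[
\|\widetilde\E_j-\E_j^*\|_\infty+\|(\widetilde s_j-\widetilde s_1)-(s_j^*-s_1^*)\|\le C\delta_n\qquad(j\le K).
\]
(b) There is a finite constant $a$ such that, on $\G_0(\Delta,m)$ and for all sufficiently small $\epsilon$ and $\Delta$,
\[
n^\star_{\rm sigmoid}\asymp\frac{\log(1/\gamma)}{\epsilon^2\Delta^{4m-2}},\qquad
\frac{\log(1/\gamma)}{\epsilon^2\Delta^{8m-8}}\lesssim n^\star_{\rm softmax}\lesssim\frac{\log(1/\gamma)}{\epsilon^2\Delta^{a}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:softmax}. The condition on the scores in (a) holds almost everywhere, so for a typical truth the two gates have the same dependence on $\epsilon$. By (b), softmax needs more data by a factor of order at least $\Delta^{-(4m-6)}$ when scores nearly collide. The cause is that all derivatives of the exponential coincide. A spread in the linear terms of the scores can then be offset by their quadratic terms, which the poles of $\sigma$ prevent.

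\subsection{Multi-Head Attention}

Fix $\rho<1$ and $2\le m\le N$. Let $\mathcal H(\Delta,m)$ consist of the layers \eqref{eq:attn} with at most $N$ heads such that, for every $h$:
\begin{itemize}
\item $\|W_h\|$ and $\|v_h\|$ lie in $[\rho,1]$;
\item $\min_\pm\|W_h\pm W_l\|\ge\Delta$ for all $l\ne h$, and this minimum is below $\rho$ for at most $m-1$ such $l$.
\end{itemize}
The experts to be recovered are the value maps $v_h^\top\mathbf x_2$, one for each head.

\begin{theorem}\label{thm:heads}
For both sigmoid and softmax attention, and all sufficiently small $\epsilon$ and $\Delta$,
\[
n^\star(\mathcal H(\Delta,m))\asymp\frac{\log(1/\gamma)}{\epsilon^2\,\Delta^{4m-2}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:heads}. The advantage in Theorem~\ref{thm:softmax}(b) is thus a property of the MoE with free scores. It does not carry over to the recovery of heads in \eqref{eq:attn}.

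\section{Conclusion}

We have determined the sample complexity of expert recovery under sigmoid gating in terms of the accuracy, the confidence level and the separation of the scores. Softmax gating is polynomially worse for nearly colliding free scores, and of the same order for multi-head attention.

The results have several limitations. Our constants come from compactness arguments, so we do not track their dependence on $d$ and $N$. This includes the pruning constant $C_0$, although any larger value may be used. We give no efficient algorithm for least squares or pruning. The logarithm for ReLU experts and the rank condition for GELU experts may be removable. Finally, the exact softmax exponent in Theorem~\ref{thm:softmax}(b) remains open.

\appendix

\section{Related Works}

\textbf{Attention and MoEs.} Nguyen, Ho and Rinaldo \cite{nhr} analyzed sigmoid gating with linear scores. Akbarian et al.\ \cite{akbarian} and Yan et al.\ \cite{yan} treated quadratic scores, and V.~Nguyen et al.\ \cite{gated} treated a hierarchical MoE containing multi-head softmax attention. Ghosh et al.\ \cite{ghosh} bound the prediction error of MoEs, with explicit dimension dependence and logarithmic factors.

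Nguyen, Le, Rinaldo and Ho \cite{separation} quantify how separation affects expert recovery, and also find that the largest cluster governs the penalty. They recover experts from a conditional density and measure separation between experts. Here only the regression function is informative, and separation is between scores.

Kim and Kim \cite{kim} prove identifiability of multi-head softmax attention using repeated tokens and a pole argument, and they learn it from queries. The restriction used for Theorem~\ref{thm:heads} follows their idea. Zhang and Zhang \cite{zhang} show that exact symmetries invalidate some Voronoi-loss inequalities for softmax gating. Merging atoms is known to restore fast rates in mixture densities \cite{do,hai}.

\medskip\noindent\textbf{Techniques.} The exponents $2m-2$ for nodes and $2m-1$ for amplitudes are known in scalar super-resolution \cite{bgy}. Moment matching and annihilating polynomials are standard for finite mixtures \cite{hk,wy}. The main new step here is Lemma~\ref{lem:moments}, which makes these tools available when both nodes and amplitudes are functions of the input.

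Identifying sigmoidal networks through their poles goes back to Fefferman \cite{fefferman}. Lemma~\ref{lem:jet} is a Bernstein-type inequality proved by a Noetherian argument, in the spirit of \cite{fy}. Rates without logarithms at a fixed truth in analytic models are part of singular learning theory \cite{watanabe}. The cancellation in our softmax lower bound is that of location-scale Gaussian mixtures \cite{hp,hn,zhang}. Its relevance to quadratic gates was noted in \cite{akbarian}.

\section{Proofs of the Results in Sections \ref{sec:setup} and \ref{sec:sigmoid}}

We use three facts from real analytic and algebraic geometry.
\begin{itemize}
\item \emph{Curve selection} \cite{loj}. If a point lies in the closure of a semianalytic set, then some real analytic arc starts at that point and lies in the set for all small $t>0$.
\item \emph{\L ojasiewicz inequality} \cite[Section~6]{bm}. If $g$ is real analytic near a compact box and has a nonempty zero set $S$ in it, then $|g|\ge c\dist(\cdot,S)^a$ on the box for some $c,a>0$.
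\item \emph{Polynomial growth} \cite[Proposition~2.6.1]{bcr}. A semialgebraic function on a half-line is bounded by a power of its argument near infinity.
\end{itemize}
We also use that $\|Q_1Q_2\|\asymp\|Q_1\|\|Q_2\|$ for polynomials of bounded degree. This follows from compactness of the unit sphere.

\subsection{Proofs of Propositions \ref{prop:reg} and \ref{prop:loj}}\label{app:reg}

\begin{lemma}\label{lem:jet}
Let $F_\theta(x)$ be a polynomial in $x$, $\theta$ and finitely many smooth functions $y_l(x,\theta)$. Suppose that every $\partial y_l/\partial x_i$ is a polynomial in $(x,\theta,y)$, and let $\theta$ range over a compact set. Then there is $k$ such that the jet $JF=(\partial^\alpha F(0))_{|\alpha|\le k}$ satisfies
\[
\|F_\theta\|_\infty\asymp\|F_\theta\|_\B\asymp\|JF_\theta\|,\qquad
\|QF_\theta\|_\B\asymp\|Q\|\,\|F_\theta\|_\infty,
\]
uniformly in $\theta$ and in polynomials $Q$ of bounded degree.
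\end{lemma}

\begin{proof}
The partial derivatives act as derivations on $\R[x,\theta,y]$. The ideals generated by the derivatives of $F$ of order at most $k$ increase with $k$. By Hilbert's basis theorem, the ideals for $k$ and $k+1$ agree for some $k$. Each derivative of order $k+1$ is then a combination of lower ones, with coefficients bounded uniformly in $x\in\mathcal X$ and $\theta$.

Hence $j(x)=(\partial^\alpha F_\theta(x))_{|\alpha|\le k}$ satisfies $\|\nabla j\|\lesssim\|j\|$ on $\mathcal X$. Gr\"onwall's inequality along segments gives $\|j(x)\|\asymp\|JF_\theta\|$ on $\mathcal X$. In particular, $\|F_\theta\|_\infty\lesssim\|JF_\theta\|$.

The functions $F_\theta/\|JF_\theta\|$ with $JF_\theta\ne0$ are bounded in $C^{k+1}(\mathcal X)$, so their closure in $C^k(\mathcal X)$ is compact. Every $g$ in this closure has a nonzero $k$-jet at every point. Thus $g\not\equiv0$ on $\B$, and $\|Qg\|_\B>0$ for $Q\neq0$. Compactness gives $\|QF_\theta\|_\B\gtrsim\|Q\|\|JF_\theta\|$. The remaining inequalities are immediate.
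\end{proof}

The lemma applies to $f_G-f_{G'}$ for polynomial and GELU experts, to signed sums of such experts, and to differences of layers \eqref{eq:attn}. Indeed, $\sigma'=\sigma(1-\sigma)$, $\Phi'=\varphi$ and $\varphi'(u)=-u\varphi(u)$, and softmax weights satisfy $\partial g_i=g_i(\partial s_i-\sum_lg_l\,\partial s_l)$.

\begin{proof}[Proof of Proposition \ref{prop:reg}]
For $g=f_G-f_{G_*}$, define the centered process
\[
Z(g)=\frac1n\sum_{i=1}^n\big(2\varepsilon_ig(X_i)-g(X_i)^2\big)+\|g\|_{L^2(\mu)}^2 .
\]
The least squares error $\widehat g$ satisfies $Z(\widehat g)\ge\|\widehat g\|_{L^2(\mu)}^2\gtrsim\|\widehat g\|_\B^2$.

Suppose first that Lemma~\ref{lem:jet} applies. The functions $g$ are uniformly bounded, so $Z(g)-Z(g')$ has sub-Gaussian norm
\[
\lesssim\|g-g'\|_\infty/\sqrt n\lesssim\|Jg-Jg'\|/\sqrt n .
\]
The jets lie in a space of fixed dimension. Dudley's tail bound \cite[Theorem~8.1.6]{vershynin} therefore gives, for $u\ge1$ and with probability at least $1-2e^{-u^2}$,
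\[
\sup_{\|Jg\|\le r}|Z(g)|\le Cru/\sqrt n .
\]
Put $t=\sqrt{\log(4/\gamma)}$ and $r_0=C't/\sqrt n$. Apply this bound with $r=2^{k+1}r_0$ and $u=2^kt$ for all $k\ge0$. The total failure probability is at most $4e^{-t^2}=\gamma$. On the remaining event, $2^kr_0<\|J\widehat g\|\le2^{k+1}r_0$ would imply $4^kr_0^2\lesssim Z(\widehat g)\le2C4^kr_0^2/C'$. This is false for large $C'$. Hence $\|\widehat g\|_\B\lesssim r_0$.

For ReLU experts, $f_G$ is Lipschitz in its parameters, so the class has a $1/n$-net in $\|\cdot\|_\infty$ of size at most $(2n)^C$. For $k\ge2$, the $k$th absolute moment of $2\varepsilon g(X)-g(X)^2$ is at most $k!\,C^k\|g\|_{L^2(\mu)}^2$. Bernstein's inequality and a union bound give
\[
Z(g)\le\tfrac12\|g\|_{L^2(\mu)}^2+C\log(n/\gamma)/n
\]
on the net, with probability at least $1-\gamma/2$. Moving from $\widehat g$ to the net changes each side by at most $C(1+n^{-1}\sum_i|\varepsilon_i|)/n$. This is $\lesssim\log(1/\gamma)/n$ with probability at least $1-\gamma/2$, and the claim follows.
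\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loj}]
For each $k\le N$, the function $G\mapsto\|f_G-f_{G_*}\|_\B^2$ is real analytic on $\Theta^k$. It is either bounded away from zero or subject to the \L ojasiewicz inequality. By Proposition~\ref{prop:reg}, its value at $\widehat G_n$ is $O_P(1/n)$.
\end{proof}

\subsection{Moments of a Cluster}

In this subsection the experts are polynomial or GELU. In the first case, let $\mathcal R$ be the space of polynomials. In the second, let $\mathcal R$ consist of the finite combinations of $1$, $\Phi(\ell)$ and $\varphi(\ell)$ with polynomial coefficients, where $\ell$ ranges over real affine functions. The members of $\mathcal R$ are entire, and $\mathcal R$ contains all parameter derivatives of the experts.

\begin{lemma}\label{lem:poles}
Let $s\notin\Z$, and let $s_1,\dots,s_L$ be scores different from $\pm s$. Suppose that
\[
\sum_kR_k\,\sigma^{(k)}(s)+\sum_{l,k}R_{lk}\,\sigma^{(k)}(s_l)=0\quad\text{on }\B,
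\]
where the sums are finite and the coefficients lie in $\mathcal R$. Then every $R_k$ is zero.
\end{lemma}

\begin{proof}
Use $\sigma(-u)=1-\sigma(u)$ to write the terms whose score is a multiple of $s$ as an entire function plus $\sum_{r>0}\sum_kR_k^r\sigma^{(k)}(rs)$. Since $s_l\ne\pm s$, we have $R_k^1=R_k$. Suppose that some $R_k^r$ is nonzero. Take the largest such $r$, then the largest such $k$, and put $R=R_k^r$.

Restrict to a line $x+zv$ with $x\in\B$. For almost every $(x,v)$, the restriction of $R$ is nonzero, that of $s$ is non-constant, and every $s_l$ that is linearly independent of $s$ remains so. The identity extends meromorphically to $z\in\mathbb C$. For each odd prime $p$, let $z_p$ be a solution of $rs(z)=\mathrm i\pi p$ with largest real part.

\textbf{Step 1: $R(z_p)=0$ for all large $p$.} The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$. If $0<r'<r$, then $pr'/r$ is an integer for at most one prime. So $\sigma(r's)$ is holomorphic at $z_p$ for large $p$.

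Next let $s_l$ be linearly independent of $s$. For $z=\xi+\mathrm i\zeta$, the conditions $\Re s(z)=\Re s_l(z)=0$ are two independent homogeneous linear equations in $(\xi^2-\zeta^2,\xi,1)$. They hold for at most two $z$. So $\sigma(s_l)$ is also holomorphic at $z_p$ for large $p$.

Finally, the order of the pole of $\sigma^{(k')}(rs)$ at $z_p$ is positive and strictly increasing in $k'$. The highest pole can cancel only if $R(z_p)=0$. If $R$ is a polynomial, this is already a contradiction.

\textbf{Step 2: the GELU case.} Write
\[
R=Q_0+\sum_{a\ge1}\big(Q_a\Phi(\ell_a)+\widetilde Q_a\varphi(\ell_a)\big),
\]
where the $\ell_a$ are non-constant and distinct up to sign. Put $\ell_0=0$. For almost every line, $s$ has degree two in $z$. We can then write, with real coefficients,
\[
-\ell_a^2/2=c_as+\tau_az+\text{constant}\quad\text{on the line}.
\]
We claim that the $\tau_a$ are distinct for almost every line. For $a\ne a'$, the polynomial $g=(\ell_{a'}^2-\ell_a^2)/2$ is non-constant, and its Hessian has rank at most two. Since $\operatorname{rank}A\ge3$, for almost every $v$ the vector $Av$ lies outside the range of that Hessian, and $\partial_vg\not\equiv0$. Then $\partial_vg$ is not a multiple of $\partial_vs$. The numbers $c_a$ depend only on $v$, so
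\[
\tau_a-\tau_{a'}=\partial_vg(x)-(c_a-c_{a'})\,\partial_vs(x)\ne0
\]
for almost every $x$. This proves the claim. We may also assume that each $\ell_a$ with $a\ge1$ is non-constant on the line.

Now $|z_p|\to\infty$ and $|\arg z_p|\to\pi/4$. As $u\to\infty$ with $|\arg(\pm u)|\le\pi/3$, the classical expansion of the error function reads
\[
\Phi(u)=\mathbf 1\{\Re u>0\}-\varphi(u)\,w(u),\qquad w(u)\sim\sum_{t\ge0}(-1)^t(2t-1)!!\,u^{-2t-1}.
\]
Therefore $R(z_p)=\sum_{a\ge0}h_a(z_p)e^{-\ell_a(z_p)^2/2}$ for large $p$, where $h_0$ is a polynomial and $h_a=(\widetilde Q_a-Q_aw(\ell_a))/\sqrt{2\pi}$ for $a\ge1$.

The series for $w$ diverges, so it is not the expansion of a rational function. Hence, for $a\ge1$, either $Q_a=\widetilde Q_a=0$ on the line, or $|h_a(z_p)|\asymp|z_p|^{n_a}$ for some integer $n_a$. Likewise $h_0$ is zero or has such an order. Not all $h_a$ vanish, because $R\ne0$ on the line. Since $s(z_p)$ is purely imaginary, $|e^{-\ell_a(z_p)^2/2}|$ is a constant times $e^{\tau_a\Re z_p}$. The nonzero term with the largest $\tau_a$ thus dominates. So $R(z_p)\ne0$ for large $p$, contradicting Step~1.
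\end{proof}

Consider a sum $F=\sum_{i=1}^L\omega_i\sigma(s_i)\E(\cdot,\eta_i)$ with real $\omega_i$. Call a set $I$ of indices \emph{$r$-isolated} if every $i\in I$ satisfies
\[
\dist(s_i,\Z)\ge r,\qquad\|s_i-s_l\|\ge r\ \ (l\notin I),\qquad\|s_i+s_l\|\ge r\ \ (l\le L).
\]
Scores may collide inside $I$. Outside $I$, they may collide or be constant.

\begin{lemma}\label{lem:moments}
Fix $L$, $k\ge0$, $r>0$ and a bound on all the parameters $(\omega_i,s_i,\eta_i)$. There is $C$ such that, whenever $I$ is $r$-isolated,
\[
\Big\|\sum_{i\in I}\omega_i\,s_i^k\,\E_i\Big\|_\B\le C\|F\|_\B .
\]
\end{lemma}

\begin{proof}
The parameters $\theta$ for which $I$ is $r$-isolated form a compact set. It suffices to prove the bound near each point $\theta^0$ of this set. Let $s$ be one of the scores $s_i^0$ with $i\in I$, and let $I'=\{i:s_i^0=s\}$. Then $I'\subseteq I$, and $s_l^0\ne\pm s$ for $l\notin I'$. Put
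\[
M_k=\sum_{i\in I'}\omega_i(s_i-s)^k\E_i .
\]
The sets $I'$ partition $I$. By the binomial theorem, it suffices to show that $\|M_{k_0}\|_\B\lesssim\|F\|_\B$ near $\theta^0$ for each $k_0$.

Suppose that this fails. The squares of both norms are real analytic in $\theta$, and $(\theta^0,0)$ lies in the closure of
\[
\{(\theta,\tau):\ \|F\|_\B^2<\tau\|M_{k_0}\|_\B^2\}.
\]
Curve selection gives an analytic arc $\theta(t)$ from $\theta^0$ along which $M_{k_0}\ne0$ for $t>0$ and $\|F\|_\B=o(\|M_{k_0}\|_\B)$. Expand in powers of $t$; for small $t$ the series converge uniformly on $\B$. Let $t^e$ be the lowest power with a nonzero coefficient in $M_{k_0}$. Then $e\ge k_0$, and the coefficient $[t^e]F$ is zero.

Taylor expansion of each $\sigma(s_i(t))$ about $s_i^0$ gives
\[
0=[t^e]F=\sum_{k\le e}\frac{[t^e]M_k}{k!}\,\sigma^{(k)}(s)+\sum_{l\notin I'}\sum_{k\le e}R_{lk}\,\sigma^{(k)}(s_l^0),
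\]
with all coefficients in $\mathcal R$. Lemma~\ref{lem:poles} yields $[t^e]M_{k_0}=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Steps 1--4 treat polynomial and GELU experts. Write $D_{jl}=D(s_j^*,s_l^*)$.

\textbf{Step 1: isolating a cluster.} Fix $j$. Divide $(\rho/4,\rho/2]$ into $2N$ equal intervals. The lists $G$ and $G_*$ have at most $2N-1$ atoms besides the $j$th true atom. Hence one interval $(r,r+\rho/(8N)]$ contains none of the $D$-distances from their scores to $s_j^*$.

Let $I$ be the set of atoms of both lists at $D$-distance at most $r$ from $s_j^*$. Flip them by \eqref{eq:flip} so that their scores $t_i$ satisfy $\|t_i-s_j^*\|=D(t_i,s_j^*)$. Then $f_G-f_{G_*}$ is a sum of at most $4N$ terms as in Lemma~\ref{lem:moments}, with $\omega_i=\pm1$ on $I$. The terms created by flipping have score zero. For $i,l\in I$ we have $\dist(t_i,\Z)\ge\rho/2$ and $\|t_i+t_l\|\ge\rho$. Therefore $I$ is $\rho/(8N)$-isolated.

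For $I_0\subseteq I$, let $q(S)=\prod_{i\in I\setminus I_0}(S-t_i)$. Its coefficients are polynomials in $x$ of bounded degree and norm, and $q(t_i)=0$ for $i\in I\setminus I_0$. Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:prony}
\Big\|\sum_{i\in I_0}\omega_i\,q(t_i)\,\E_i\Big\|_\B\lesssim\delta .
\end{equation}

\textbf{Step 2: a product inequality.} Let $I_0$ consist of the $j$th true atom. By Lemma~\ref{lem:jet} and $\|\E_j^*\|_\B\ge\rho$, inequality \eqref{eq:prony} gives $\prod_{i\in I\setminus I_0}D(s_j^*,t_i)\lesssim\delta$. Including further factors $D\le1$ only decreases the product, so
\begin{equation}\label{eq:product}
\Pi_j\prod_{i}D(s_j^*,s_i)\le C_1\delta ,
\end{equation}
where $i$ runs over the atoms of $G$ with non-constant score. This holds for every $G\in\M$, whatever the number of such atoms.

\textbf{Step 3: matching the scores.} If $G$ has fewer than $K$ non-constant scores, add dummy points at distance one from all other points until there are $K$. First pair each $s_l^*$ with a fitted score within distance $\Delta_l/4$, if there is one. These partners are distinct. Then pair the remaining points greedily, always choosing a closest pair of an unpaired true point and an unpaired fitted point. Write $s_l$ for the partner of $s_l^*$.

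Suppose that the greedy phase is needed, and let $j$ be the last index paired. We claim that
\begin{equation}\label{eq:half}
D(s_j^*,s_l)\ge D_{jl}/2\qquad(l\ne j).
\end{equation}
For $l$ paired in the first phase, this follows from $D(s_l^*,s_l)\le D_{jl}/4$. For $l$ paired greedily, it follows from $D(s_l^*,s_l)\le D(s_j^*,s_l)$ and the triangle inequality. Since also $D(s_j^*,s_j)>\Delta_j/4$, inequality \eqref{eq:product} gives $2^{-K-1}\Delta_j\Pi_j^2\le C_1\delta$. This is impossible when $c$ is small.

So all pairs are formed in the first phase. There are no dummy points, and \eqref{eq:half} holds for every $j$. After flips, \eqref{eq:product} gives
\[
\|s_j-s_j^*\|\le2^KC_1\delta/\Pi_j^2\le\rho\Delta_j/4,
\]
where the last step again uses that $c$ is small. This proves the first bound in \eqref{eq:main}.

\textbf{Step 4: the experts.} The fitted atom $j$ belongs to $I$. Let $I_0$ consist of the true and fitted atoms with index $j$. Then \eqref{eq:prony} reads
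\[
\|q(s_j)\E_j-q(s_j^*)\E_j^*\|_\B\lesssim\delta .
\]
Each root $t_i$ of $q$ is $\pm s_l^*$ or $\pm s_l$ for some $l\ne j$. For this root, both $\|s_j^*-t_i\|$ and $\|s_j-t_i\|$ lie in $[D_{jl}/2,\,3D_{jl}/2]$. If the true or fitted atom with index $l$ is outside $I$, then $D_{jl}\asymp1$. Therefore $\|q(s_j)\|\asymp\Pi_j^2$. Replacing one factor at a time gives
\[
\|q(s_j)-q(s_j^*)\|\lesssim\|s_j-s_j^*\|\,\Pi_j^2/\Delta_j\lesssim\delta/\Delta_j .
\]
Hence $\|q(s_j)(\E_j-\E_j^*)\|_\B\lesssim\delta/\Delta_j$. Lemma~\ref{lem:jet} gives the second bound in \eqref{eq:main}.

\textbf{Step 5: ReLU experts.} Fix $j$. The experts are uniformly Lipschitz and $\|\E_j^*\|_\B\ge\rho$. So $|\E_j^*|\gtrsim1$ on some ball in $\B$ of radius $\gtrsim1$. Any open ball contains a ball of half its radius that misses a given hyperplane. After at most $2N$ halvings, we obtain a ball $\B'$ on which every expert of $G$ and $G_*$ is affine, with bounded coefficients. Shrinking once more, we may take $\B'$ from a fixed finite family of balls.

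Steps 1 and 2, applied on $\B'$ with affine experts, give \eqref{eq:product} for this $j$ with a uniform constant. Step 3 uses only \eqref{eq:product}. Step 4 on $\B'$ then gives $\|P_j-P_j^*\|\lesssim\delta/(\Delta_j\Pi_j^2)$, where $P_j$ and $P_j^*$ are the affine functions equal to $\E_j$ and $\E_j^*$ on $\B'$. For small $c$, they have the same strict sign on $\B'$. If it is positive, then $\E_j=\max\{P_j,0\}$ and $\E_j^*=\max\{P_j^*,0\}$ everywhere. If it is negative, the same holds with minima. In both cases $\|\E_j-\E_j^*\|_\infty\lesssim\|P_j-P_j^*\|$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

On $\G(\Delta,m)$ we have $\Pi_j\ge\rho^N\Delta^{m-1}$, so $\kappa\lesssim\Delta^{-(2m-1)}$. The upper bounds follow from Theorem~\ref{thm:main}.

For the lower bound, consider two models with regression functions $f$ and $f'$. Suppose that one expert of the first is more than $2\epsilon$ from every expert of the second and from its negative. Then no output is accurate for both. The Kullback--Leibler divergence between the samples is at most $n\|f-f'\|_\infty^2/(2\nu)$. Every test errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of the two models \cite[Theorem~2.2]{tsybakov}. Hence
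\begin{equation}\label{eq:twopoint}
n^\star\gtrsim\log(1/\gamma)\,/\,\|f-f'\|_\infty^2 .
\end{equation}

Choose distinct $w_1,\dots,w_m$ close to one, and let $b_i=2i$. The map
\[
(w,b)\mapsto\Big(\sum_iw_ib_i^k\Big)_{k=0}^{2m-1}
\]
has an invertible Jacobian at this point, by uniqueness of Hermite interpolation. So there is a smooth curve $(w(t),b(t))$ through it along which the last moment increases at unit speed and the others stay fixed. For every polynomial $q$ of degree at most $2m-1$,
\begin{equation}\label{eq:curve}
\sum_i\big(\dot w_i\,q(b_i)+w_i\dot b_i\,q'(b_i)\big)=[S^{2m-1}]\,q .
\end{equation}
At $t=0$, let $L$ be the Lagrange basis polynomial of the node $b_1$, and take $q(S)=(1-2L'(b_1)(S-b_1))L(S)^2$. The left side of \eqref{eq:curve} is $\dot w_1$. The right side is nonzero, because $L'(b_1)=\sum_{l>1}(b_1-b_l)^{-1}<0$. Thus $|w_1(t)\pm w_l(0)|\gtrsim t$ for all $l$ and all small $t>0$.

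Let $\E^\circ=\E(\cdot,\eta^\circ)$, and let $G_t$ have scores $s^\circ+\Delta b_i(t)x_1$ and experts $w_i(t)\E^\circ$. Each of the three expert families is closed under positive scaling. So $G_t\in\G(\Delta,m)$ for small $t$ and $\Delta$. For fixed $x$, we have $f_{G_t}(x)=\sum_iw_i\psi(b_i)$, where
\[
\psi(b)=\sigma\big(s^\circ(x)+\Delta bx_1\big)\,\E^\circ(x).
\]
By \eqref{eq:curve}, the Taylor polynomial of $\psi$ of degree $2m-2$ contributes nothing to $\partial_tf_{G_t}$. The remainder and its derivative in $b$ are $O(\Delta^{2m-1})$, uniformly in $x\in\mathcal X$ and bounded $b$. Therefore
\[
\|f_{G_t}-f_{G_0}\|_\infty\lesssim t\Delta^{2m-1}.
\]
Take $t$ to be a large constant times $\epsilon$ and apply \eqref{eq:twopoint}. For partially quadratic scores, use $x_1^2$ in place of $x_1$ and take the interior of $\Theta$ relative to that model. \qed

\subsection{Proof of Theorem \ref{thm:merge}}\label{app:merge}

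We have $\Pi_j\ge r^N$. If $c$ is small, \eqref{eq:product} shows that some fitted score is within $D$-distance $r/2$ of $s_j^*$. All such scores belong to one group $\mathcal A_j$, whose members are within $Nr\le\min\{\rho,\Delta_j\}/8$ of $s_j^*$. The groups $\mathcal A_j$ are therefore distinct, and none is discarded.

After flipping the whole group if necessary, $\mathcal A_j$ together with the $j$th true atom is $r/2$-isolated in $f_G-f_{G_*}$. Lemma~\ref{lem:moments} with $k=0,1$ gives
\[
\|\E_{\mathcal A_j}-\E_j^*\|_\B\lesssim\delta,\qquad
\Big\|\sum_{i\in\mathcal A_j}(s_i-s_j^*)\E_i\Big\|_\B\lesssim\delta .
\]
By Lemma~\ref{lem:jet}, the first bound also holds in $\|\cdot\|_\infty$. The second bound and the minimality of $s_{\mathcal A_j}$ give $\|(s_{\mathcal A_j}-s_j^*)\E_{\mathcal A_j}\|_\B\lesssim\delta$. Since $\|\E_{\mathcal A_j}\|_\B\ge\rho/2$ for small $c$, Lemma~\ref{lem:jet} yields $\|s_{\mathcal A_j}-s_j^*\|\lesssim\delta$.

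Every other remaining group is $r/2$-isolated by itself. Lemma~\ref{lem:moments} with $k=0$ and Lemma~\ref{lem:jet} bound its merged expert. The statistical claim follows from Proposition~\ref{prop:reg}. \qed

\section{Proofs of the Results in Section \ref{sec:softmax}}

\subsection{Proof of Theorem \ref{thm:softmax}}\label{app:softmax}

We use two elementary facts. First, the functions $e^u$, for distinct real polynomials $u$ without constant term, are linearly independent over the polynomials. To see this, restrict to a generic ray from the origin and compare growth rates. Second, a $C^1$ map from a Euclidean space to $L^2(\B)$ is bi-Lipschitz near any point where its derivative is injective.

\medskip\noindent\textbf{Part (a).} We parametrize a model by its score differences and its experts, viewed as polynomials of bounded degree. Write $e^{s_i^*}=w_ie^{u_i}$ with $u_i(0)=0$, and $P_i=\E_i^*$.

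\emph{Identifiability.} Let $(\widetilde w_k,\widetilde u_k,\widetilde P_k)$ describe a model with at most $K$ atoms and the same regression function. Combine atoms with equal $\widetilde u_k$ by adding their weights and taking the weighted average of their experts. Then
\begin{equation}\label{eq:cross}
\sum_{i,k}w_i\widetilde w_k(P_i-\widetilde P_k)\,e^{u_i+\widetilde u_k}=0 .
\end{equation}
Order the $\mathbb Q$-span of all the exponents by an injective $\mathbb Q$-linear map to $\R$. Such maps are dense among all $\mathbb Q$-linear maps. By the independence hypothesis, they realize every ordering of $u_1,\dots,u_K$.

The largest exponent in \eqref{eq:cross} occurs only once. So the top atoms of the two models have equal experts. Every $u_i$ can be on top and the $P_i$ are distinct. Hence the second model has $K$ atoms, none were combined, and we may relabel so that $\widetilde P_i=P_i$. In every ordering the two models then have the same top index. The diagonal terms of \eqref{eq:cross} vanish.

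Translate the second model so that $\widetilde u_1=u_1$. Given $j\ne1$, choose an ordering with $u_1$ first and $u_j$ second. Let $\widetilde u_k$ be second in the other model. Every off-diagonal exponent other than $u_1+\widetilde u_k$ and $u_j+\widetilde u_1$ is strictly smaller than one of these two. Both have nonzero coefficients, so they must cancel each other:
\[
\widetilde u_k=u_j,\qquad w_1\widetilde w_k(P_1-P_k)=w_j\widetilde w_1(P_1-P_j).
\]
The two sets of exponents thus coincide. Since their top indices always agree, $\widetilde u_j=u_j$ for all $j$. Hence $k=j$ above, and $\widetilde w_j/\widetilde w_1=w_j/w_1$.

\emph{Injective derivative.} A tangent vector $(\dot s_i,\dot P_i)$ in the kernel satisfies
\[
\sum_{i,k}w_iw_k\,e^{u_i+u_k}\big(\dot P_i+(P_i-P_k)\dot s_i\big)=0 .
\]
The sums $u_i+u_k$ are distinct for distinct unordered pairs. The terms with $i=k$ give $\dot P_i=0$. The other terms then give $(P_i-P_k)(\dot s_i-\dot s_k)=0$, so the score differences do not move.

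By identifiability and compactness, a model with at most $K$ atoms and small regression error has $K$ atoms and parameters near the truth. There its parameter error is at most a constant times its regression error. Apply this to $\widetilde G_n$.

\medskip\noindent\textbf{Part (b), sigmoid gate.} The class $\G_0(\Delta,m)$ is contained in $\G(\Delta,m)$ for $N=m+1$, a large box $\Theta$ and a small fixed $\rho$. This gives the upper bound. For the lower bound, take the pair of Appendix~\ref{app:minimax} with $s^\circ=x_1^2$ and $\E^\circ=1$, and add the known atom to both models.

\medskip\noindent\textbf{Part (b), softmax upper bound.} On $\G_0(\Delta,m)$,
\begin{equation}\label{eq:UV}
f=1+\frac{U}{e^{x_1^2}+V},\qquad V=\sum_ie^{u_i+c_i},\qquad U=\sum_ip_i\,e^{u_i+c_i}.
\end{equation}
If $f=\widetilde f$, then $e^{x_1^2}(U-\widetilde U)+(U\widetilde V-\widetilde UV)=0$. The coefficient of $x_1^2$ is at least $7/8$ in every exponent of the first term, and at most $1/4$ in every exponent of the second. So both terms vanish, and $U=\widetilde U$. If $U\ne0$, then also $V=\widetilde V$, and the atoms agree up to order.

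Likewise, a tangent vector in the kernel satisfies $e^{x_1^2}\dot U+(\dot UV-U\dot V)=0$. If $U\ne0$, this forces $\dot U=\dot V=0$, so the tangent vector is zero.

Define
\[
\chi(\Delta)=\inf\frac{\|J(f-\widetilde f)\|}{\min_\pi\max_i\|p_i-\widetilde p_{\pi(i)}\|},
\]
where $\pi$ runs over permutations and the infimum is over pairs in $\G_0(\Delta,m)$ with nonzero denominator. The ratio is unchanged when all $p_i$ and $\widetilde p_i$ are scaled together. We may therefore assume that the largest of their norms is $1/2$.

Suppose that $\chi(\Delta)=0$. A subsequence of a minimizing sequence converges to a pair with $f=\widetilde f$, by Lemma~\ref{lem:jet}. The normalization ensures that $U\neq0$ in the limit. So the limiting atoms agree up to order, and the derivative there is injective. This contradicts the ratio tending to zero. Hence $\chi(\Delta)>0$.

The jet at the origin is a rational function of the numbers $e^{c_i}$ and the coefficients of $u_i$ and $p_i$. The constraints are semialgebraic in these variables and $\Delta$. By the Tarski--Seidenberg theorem, $\chi$ is semialgebraic. Polynomial growth of $t\mapsto1/\chi(1/t)$ gives $\chi(\Delta)\gtrsim\Delta^{a/2}$ for some $a$ and all small $\Delta$. By Lemma~\ref{lem:jet} and Proposition~\ref{prop:reg}, least squares over $\G_0(\Delta,m)$ has expert error $\lesssim\delta_n\Delta^{-a/2}$ with probability at least $1-\gamma$.

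\medskip\noindent\textbf{Part (b), softmax lower bound.} We first construct a function of one variable,
\begin{equation}\label{eq:E}
E(y)=\sum_{i=0}^{2m-1}w_i\,e^{a_iy^2+b_iy}=O(y^{4m-3})\qquad(y\to0),
\end{equation}
with distinct $b_i$, and with $m$ positive and $m$ negative weights $w_i$.

Start from $w_i=(-1)^i\binom{2m-1}{i}$, $a_i=i$ and $b_i=0$. There $E=(1-e^{y^2})^{2m-1}=O(y^{4m-2})$. Keep the $a_i$ fixed, and let $\Psi(w,b)$ be the vector of Taylor coefficients of $E$ of orders $0,\dots,4m-4$. At the starting point,
\[
\partial_{w_i}E=e^{iy^2},\qquad\partial_{b_i}E=w_i\,y\,e^{iy^2}.
\]
The Jacobian of $\Psi$ thus has an even block $(i^k/k!)_{k\le2m-2}$ and an odd block $(w_ii^k/k!)_{k\le2m-3}$. Both are scaled Vandermonde matrices of full row rank. So $\{\Psi=0\}$ is a manifold near the starting point.

The direction $\dot w=0$, $\dot b_i=2i$ is tangent to this manifold, since it gives $\dot E=E'=O(y^{4m-3})$. Move a short distance along a curve in the manifold with this tangent. The $b_i$ become distinct, the signs of the $w_i$ are unchanged, and $|\log|w_i||\le2m$. This proves \eqref{eq:E}. After rescaling $y$, we may assume that $|b_i-b_l|\ge1$ for $i\ne l$.

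Now put $y=\Delta x_1$ and
\[
u_i=a_iy^2+b_iy,\qquad c_i=\log|w_i|,\qquad p_i=3\epsilon\,(2a_iy+b_i).
\]
Let $G_+$ consist of the known atom and the atoms with $w_i>0$. Define $G_-$ in the same way using $w_i<0$. Both lie in $\G_0(\Delta,m)$ for small $\epsilon$ and $\Delta$. In \eqref{eq:UV} we have $V_+-V_-=E(y)$ and $U_\pm=3\epsilon\,dV_\pm/dy$. Therefore
\[
\|f_{G_+}-f_{G_-}\|_\infty\lesssim\epsilon\sup_{x\in\mathcal X}\big(|E(y)|+|E'(y)|\big)\lesssim\epsilon\Delta^{4m-4}.
\]
Among the $2m\ge4$ numbers $b_i$, one has $|b_i|\ge1$. At $x=0$, the corresponding expert differs by at least $3\epsilon$ from every expert of the other model, including the known one. For small $\epsilon$ it is also far from their negatives. The lower bound follows from \eqref{eq:twopoint}. \qed

\subsection{Proof of Theorem \ref{thm:heads}}\label{app:heads}

\textbf{Upper bound.} Fit at most $N$ heads with entries in $[-1,1]$, and prune. With probability at least $1-\gamma$, the pruned layer has no more heads than the truth. By Lemma~\ref{lem:jet}, its error is then $\lesssim\delta_n$ uniformly on $\mathcal X$. We may therefore restrict the input to a subspace, even though $\mu$ may give that subspace no mass.

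Let $(u,z)$ range over a small ball about the origin. For sigmoid attention, set $\mathbf x_1=u$, $\mathbf x_2=z$ and all other tokens to zero. For softmax attention, set $\mathbf x_2=u+z$ and all other tokens to $u$. Subtracting the value at $z=0$ turns \eqref{eq:attn} into
\[
\sum_h\sigma(u^\top W_hz-c_T)\;v_h^\top z,
\]
where $c_T=0$ for sigmoid attention and $c_T=\log(T-1)$ for softmax attention.

This is a sigmoid MoE in $(u,z)$ with linear experts and one atom per head. The true MoE is $\rho'$-regular for a constant $\rho'>0$, and it has $\kappa\lesssim\Delta^{-(2m-1)}$. The deterministic part of Theorem~\ref{thm:main} recovers every $v_h$, up to order and sign, with error $\lesssim\delta_n\Delta^{-(2m-1)}$ once this quantity is small.

\textbf{Lower bound.} Fix $W^\circ$ and $v^\circ$ with norms in $(\rho,1)$. Using the curve of Appendix~\ref{app:minimax}, take the $m$ heads
\[
W_h=W^\circ+\Delta b_h(t)\,e_1e_1^\top,\qquad v_h=w_h(t)\,v^\circ .
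\]
They form a layer in $\mathcal H(\Delta,m)$ when the $w_h(0)$ are close to one and $t,\Delta$ are small. For either gate, its output is $\sum_hw_h\psi(b_h)$, where $\psi$ is a smooth function of $(\Delta b,x)$. The Taylor argument of Appendix~\ref{app:minimax} bounds the change in the output by $Ct\Delta^{2m-1}$. Take $t$ to be a large constant times $\epsilon$ and apply \eqref{eq:twopoint}. \qed

\begin{thebibliography}{99}\small
\bibitem{akbarian} P.~Akbarian, H.~Nguyen, X.~Han and N.~Ho. Quadratic gating mixture of experts: statistical insights into self-attention. arXiv:2410.11222, 2024.
\bibitem{bgy} D.~Batenkov, G.~Goldman and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Information and Inference}, 10, 2021.
\bibitem{bm} E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. \emph{Publ.\ Math.\ IH\'ES}, 67, 1988.
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
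\bibitem{do} D.~Do, L.~Do, S.~A.~McKinley, J.~Terhorst and X.~Nguyen. Dendrogram of mixing measures: hierarchical clustering and model selection for finite mixture models. arXiv:2403.01684, 2024.
\bibitem{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev.\ Mat.\ Iberoamericana}, 10, 1994.
\bibitem{fy} J.-P.~Fran\c{c}oise and Y.~Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J.\ Funct.\ Anal.}, 146, 1997.
\bibitem{ghosh} S.~Ghosh, H.~Nguyen and A.~Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.
\bibitem{hai} D.~T.~Hai, T.~N.~Mai, T.~Nguyen, N.~Ho, B.~T.~Nguyen and C.~Drovandi. Dendrograms of mixing measures for softmax-gated Gaussian mixture of experts: consistency without model sweeps. arXiv:2510.12744, 2025.
\bibitem{hp} M.~Hardt and E.~Price. Tight bounds for learning a mixture of two Gaussians. \emph{STOC}, 2015.
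\bibitem{hk} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann.\ Statist.}, 46, 2018.
\bibitem{hn} N.~Ho and X.~Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann.\ Statist.}, 44, 2016.
\bibitem{jacobs} R.~Jacobs, M.~Jordan, S.~Nowlan and G.~Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3, 1991.
\bibitem{kim} S.~Kim and I.~Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
\bibitem{loj} S.~\L ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes, 1965.
\bibitem{nhr} H.~Nguyen, N.~Ho and A.~Rinaldo. Sigmoid gating is more sample efficient than softmax gating in mixture of experts. arXiv:2405.13997, 2024.
\bibitem{separation} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.
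\bibitem{gated} V.~Nguyen, T.~M.~Pham, T.~Cao, T.~Dinh, H.~Nguyen, N.~Ho and A.~Rinaldo. A statistical theory of gated attention through the lens of hierarchical mixture of experts. arXiv:2602.01468, 2026.
\bibitem{ramapuram} J.~Ramapuram et al. Theory, analysis, and best practices for sigmoid self-attention. arXiv:2409.04431, 2024.
\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{watanabe} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{wy} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann.\ Statist.}, 48, 2020.
\bibitem{yan} F.~Yan, H.~Nguyen, P.~Akbarian, N.~Ho and A.~Rinaldo. Sigmoid self-attention has lower sample complexity than softmax self-attention: a mixture-of-experts perspective. arXiv:2502.00281, 2025.
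\bibitem{zhang} Y.~Zhang and Q.~Zhang. Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265, 2026.
\end{thebibliography}

\end{document}
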